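# Warm Starts, Long Memories: Variational Shortcuts to Adiabaticity and Invertible States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Warm-started variational eigensolvers follow a ground state along a gapped path, in the hope of using much shallower circuits than adiabatic evolution. This requires good parameters that vary continuously along the path. We show that the phase of the initial state governs when such parameters are guaranteed to exist. We consider geometrically local circuits that start as the identity, allow arbitrary gates and discarded ancillas, and measure cost by the light-cone radius, or range. Let $\phi$ be the unique ground state of a commuting-projector Hamiltonian with local topological order, in any dimension, and let $\rho$ be the range needed to prepare it from a product state. On $m$ stacked copies of $\phi$ we give a gapped path whose ground states are each one layer of gates away from the initial state. The range needed to follow it continuously, with a small constant error, is $\Theta(\min\{m,1+\rho\})$, however long the training takes. Conversely, suppose that $\rho$ is small, that is, $\phi$ is invertible. Then every path whose states are individually reachable by a short-range, ancilla-free ansatz admits an accurate parameter trajectory, at a range independent of the length and gap of the path. For general unique gapped ground states we prove the same equivalence at polylogarithmic range and inverse-polynomial error, provided that the number of parameters per site and the distance they travel per stage are also polylogarithmic.

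## I. Introduction

Many quantum algorithms need a good approximation to a ground state as their input. Adiabatic evolution supplies one when a gapped path leads to the target from a solvable Hamiltonian, but its circuit grows with the length of the path. The Variational Quantum Eigensolver (VQE) works at fixed depth, but is hard to train from a random start. Iterative methods combine the two: they deform the Hamiltonian in small steps and start each optimization at the previous solution [1–4].

Puig et al. [1] proved a lower bound on the loss variance at each step, provided that the gap is open and the previous step was accurate. They proposed that the method can discover *shortcuts to adiabaticity*, meaning circuits much shallower than the adiabatic one. Žunkovič et al. [4] proved convergence, assuming a smooth and nondegenerate branch of optimal parameters.

Both works leave a prior question open. Suppose that the gap is open and that each ground state has a shallow circuit. Can these circuits be joined into a continuous family that is still shallow? If not, no optimizer that takes small steps can stay near the ground state, however large its gradients are.

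In this work we answer this question for geometrically local circuits with ancillas, acting on stacked copies of an initial state $\phi$. If $\phi$ is *invertible*, meaning that a short-range circuit prepares it together with a discarded partner, the answer is yes for every path. If $\phi$ is not invertible, the answer is no for one explicit path.

We prove the negative direction in two forms. For commuting-projector Hamiltonians with local topological order, it holds at constant error, places no limit on the training, and is tight up to a constant factor. For arbitrary gapped Hamiltonians, it holds at inverse-polynomial error when the parameters travel a limited distance. The positive direction shows that an accurate trajectory exists. It does not show that gradient descent finds it.

## II. Preliminaries

### A. Variational circuits and their range

Sites lie on a cubic lattice with the $\ell_\infty$ distance. Each site holds a finite-dimensional system and any finite number of ancillas, which start in $|0\rangle$ and are discarded at the end. As in Ref. [1], an ansatz is a circuit

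$$U(\boldsymbol\theta)=\prod_{j=1}^M V_j\,e^{-i\theta_jP_j},\qquad P_j=P_j^\dagger,\quad P_j^2=1,$$

applied to an initial state $|\psi\rangle$. The $V_j$ are products of fixed gates. We require $U(\boldsymbol 0)=1$, and write $\sigma(\boldsymbol\theta)$ for the output state.

A circuit has *range* at most $R$ if no time-ordered chain of overlapping gates joins two sites at distance greater than $R$. Ranges add under composition. A nearest-neighbor circuit of depth $d$ has range at most $d$, so lower bounds on range are also lower bounds on depth. We count the range of an ansatz as at least one.

### B. Iterative methods

The distance from a state $\sigma$ to a pure state $g$ is $\sqrt{1-\langle g|\sigma|g\rangle}$. This is the purified distance, which obeys the triangle inequality and contracts under channels.

**Definition 1 (Run).** Let $g(x)$, $x\in[0,x_{\max}]$, be the ground states along a path. A *run* is a continuous curve $(\boldsymbol\theta(u),x(u))$ that starts at $(\boldsymbol 0,0)$ and ends at $x=x_{\max}$. Its *error* is the largest distance from $\sigma(\boldsymbol\theta(u))$ to $g(x(u))$. Its *length* is measured in the $\ell_\infty$ norm.

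A run may pause, backtrack, and use full knowledge of the path. The iterates of any optimizer, noisy or not, define a run by linear interpolation. Interpolation adds to the error at most the $\ell_1$ size of a parameter step plus the motion of the ground state during that step.

### C. Initial states

Let $\Lambda=\{1,\dots,L\}^D$ and $n=L^D\ge2$. For $Z\subset\Lambda$, let $Z^{+a}$ be the set of sites within distance $a$ of $Z$. Thus $v^{+a}$ is the ball of radius $a$ around a site $v$. Let $Z^{-a}=\{v:v^{+a}\subset Z\}$.

Throughout, $\phi$ is the unique ground state of a Hamiltonian $K=\sum_v h_v$ with ground energy zero and gap at least $\Delta\in(0,1]$. The term $h_v$ acts on $v^{+1}$ and has norm at most one. Finite-range models take this form after grouping sites and rescaling.

**Definition 2 (Solvable state).** A state is *clean* on $Y\subset\Lambda$ if it is annihilated by $h_v$ for all $v\in Y$. We call $\phi$ *solvable* if:

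1. the $h_v$ are commuting projectors;
2. for every ball $X$ of radius at most $L/4$, every state that is clean on $X^{+1}$ has the same marginal on $X$ as $\phi$.

The second condition is the usual local topological order condition [5]. We assume neither translation invariance nor any description by anyons.

**Definition 3 (Preparation range).** The number $\rho_\delta(\phi)$ is the least range of a circuit $V$ such that $\|V|0\rangle-|\phi\rangle|\phi'\rangle\|\le\delta$ for some ancilla state $\phi'$. We write $\rho=\rho_0(\phi)$.

Always $\rho<L$. A family of states is *invertible* when its preparation range stays small as $L$ grows. Corollary 1 specifies the two versions we use.

## III. Main results

### A. Overview

Earlier guarantees for adiabatic VQE take a continuous branch of solutions as a hypothesis [3,4]. Puig et al. [6] observed that the best minimum can jump during iterative training, and asked about "fertile valleys" that connect the old minimum to the new one. Heightman et al. [7] showed that a nontrivial ground-state bundle obstructs continuous wavefunction models. That obstruction vanishes over an interval, which is the setting of warm starts.

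Our mechanism is closer to the work of Aasen, Wang and Hastings [8], who showed that a gapped loop can permute anyons. A circuit that follows such a loop must remember the permutation, even though the state does not. We show that this memory effect characterizes non-invertible states.

The same path serves for every $\phi$. Stack $m\ge2$ copies on $\Lambda\times\{1,\dots,m\}$, with $|\psi\rangle=|\phi\rangle^{\otimes m}$ and $K_{\rm tot}=\sum_jK_j$. Define the partial swap of layers $j$ and $j+1$ by

$$S_j(t)=\prod_{v\in\Lambda}\exp\!\Big[\tfrac{i\pi t}{2}\big(1-\mathrm{SWAP}_{(v,j),(v,j+1)}\big)\Big].$$

In stage $j=1,\dots,m-1$, write $s=j-1+t$ with $t\in[0,1]$, and put $C(s)=S_j(t)S_{j-1}(1)\cdots S_1(1)$. The *exchange path* is

$$K(s)=C(s)K_{\rm tot}C(s)^\dagger=S_j(t)K_{\rm tot}S_j(t)^\dagger .$$

The second equality holds because full swaps commute with $K_{\rm tot}$. The path is therefore continuous, has bounded local terms, and has gap at least $\Delta$.

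Its ground state is $S_j(t)|\psi\rangle$, one layer of gates away from the initial state. A single ansatz of depth two, with partial swaps on odd and then on even bonds, expresses all of these states exactly. The adiabatic circuit $C(s)$ has depth $m-1$.

### B. Lower bound on the range

Put $c_D=26D(D+1)^2$ and $\epsilon_0=c_D^{-D/2}/4$.

**Theorem 1 (Range needed to follow the exchange path).** *Let $\phi$ be solvable, with preparation range $\rho$.*

1. *If an ansatz has range $R<\min\{m-1,\ \rho/c_D\}$, then each of its runs along the exchange path has error at least $\epsilon_0$.*
2. *Some ansatz of range at most $\min\{m-1,\ 6\rho+6\}$ has a run with error zero.*

The proof is in Appendix B. Up to a constant factor, there are only two ways to follow the path. One is to replay the adiabatic circuit. The other is to use enough range to build $\phi$ from a product state. When $\rho\ge c_Dm$, not one of the $m-1$ adiabatic layers can be saved.

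The tolerance $\epsilon_0$ is small, but it depends only on $D$. It does not depend on the system size, the number of parameters, the local dimension, or the duration of training. The variance bound of Ref. [1] is conditional on the accuracy of the previous step. Theorem 1 shows that an open gap and an exactly expressive ansatz do not suffice to maintain high accuracy.

As an example, take the toric code on a planar patch with one boundary type. It is solvable and has $\rho=\Theta(L)$ (Appendix B). For $m=L$, continuous training needs depth $\Theta(L)$, although depth two expresses every ground state.

The theorem also constrains Meta-VQE [9], whose angles are continuous functions of $s$. Suppose an ancilla-free family $U(s)$ of range $R$ has error $\epsilon$ for all $s$. Then $U(s)U(0)^\dagger$ gives a run of range $2R$ and error at most $2\epsilon$. Hence $\epsilon\ge\epsilon_0/2$ whenever $2R<\min\{m-1,\rho/c_D\}$, however the model was initialized or trained.

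### C. Shortcuts from invertible states

**Theorem 2 (Continuous trajectories exist).** *Let $\delta>0$, and let $g(x)$ be a continuous path of pure states with $g(0)=\psi=\phi^{\otimes m}$, where $m\ge1$. Let $\mathcal U$ be an ancilla-free ansatz of range $R_0$. Suppose that for each $x$ some $\boldsymbol\theta^*(x)$ brings $\mathcal U|\psi\rangle$ within distance $\delta$ of $g(x)$.*

*Then an ansatz with ancillas, of range at most $3R_0+6\rho_\delta(\phi)$, has a run of error at most $15m\delta$. This ansatz does not depend on the path. It has three copies of the parameters of $\mathcal U$, and one more parameter per site.*

*If $\boldsymbol\theta^*$ is piecewise continuous, then $\delta=0$ is allowed, and each jump adds $O(1)$ to the length of the run.*

The proof is in Appendix C. Neither the gap nor the length of the path enters the bound. For a product initial state, an ancilla register and a threefold increase in range replace every jump between accurate solutions by a valley of low error.

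### D. General gapped states

We now drop solvability. The price is a dependence on the length of the run.

**Theorem 3 (A shortcut yields a preparation circuit).** *Let $\phi$ be any unique gapped ground state as in Section II C. Take an ansatz of range $R\le m-2$ in which at most $\nu$ rotations touch each site. Suppose it has a run along the exchange path with error at most $\epsilon\in(0,1/n]$, and that this run reaches $s=R+1$ within length $T$. Put $\lambda=R+\nu+\log_2(1/\epsilon)$. Then*

$$\rho_\delta(\phi)\le(1+T)\lambda^{c}\qquad\text{for}\qquad\delta=(n\lambda)^c\epsilon^{1/4},$$

*where $c$ depends only on $D$ and $\Delta$.*

The proof is in Appendix D. Together, the theorems characterize invertible states.

**Corollary 1.** *Consider a family of states $\phi_L$ with fixed $D$ and $\Delta$, and take $m=L$.*

1. *If the $\phi_L$ are solvable, the exchange path has runs of bounded range and error below $\epsilon_0$ if and only if $\rho_0(\phi_L)$ is bounded.*
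2. *In general, the following are equivalent:*
   - *For every $k$, the exchange path has runs of error at most $n^{-k}$ whose range, rotations per site, and length per stage are polylogarithmic in $n$.*
   - *For every $k$, $\rho_{n^{-k}}(\phi_L)$ is polylogarithmic in $n$.*

*Proof.* Part 1 is Theorem 1. In part 2, the forward direction is Theorem 3. The reverse direction is Theorem 2 for the depth-two ansatz, whose optimal parameters jump once per stage. ∎

### E. Linear paths

Reference [1] uses paths of the form $H_0+xH_1$. The exchange path can be put in this form if polynomially large couplings are allowed.

**Proposition 1.** *Let $\delta\in(0,1)$. After adding at most one qubit per site, there is a finite-range path $H(x)=H_0+xH_1$ with terms of norm $\mathrm{poly}(mn/\Delta\delta)$ and gap at least $\Delta/2$. Its ground state is within distance $\delta$ of the ground state of $K(s(x))$ tensored with a product state $|\chi(x)\rangle$. Here $s(x)$ is a continuous increasing bijection of $[0,m-1]$, and $H_1$ is a uniform field on the added qubits.*

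The proof is in Appendix E. Start from $|\psi\rangle|\chi(0)\rangle$ and regard the added qubits as ancillas. A run for $H(x)$ is then a run for $K(s)$, and the converse needs one extra rotation per site. Theorem 1 therefore holds for $H(x)$, with errors changed by at most $\delta$.

## IV. Discussion

An open gap and an expressive ansatz are not enough for warm starts. The circuit must also be able to forget the path it has followed. Within the settings above, it can do so on all paths exactly when the initial state is invertible.

This matters for the suggestion in Ref. [1] of starting from different solvable Hamiltonians. A topologically ordered start can avoid a gap closing, but it can introduce an obstruction that the gap does not reveal.

Our lower bounds concern one path, on stacked copies. They do not exclude choosing a better path, or using an optimizer that jumps or leaves the ground state and later returns.

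Three questions remain open. The first is whether the dependence on $T$ can be removed from Theorem 3. The second is how much of Theorem 2 survives without ancillas. The third is when its valleys, which contain flat segments, can be found efficiently.

## Appendix A: Preliminaries

### 1. Shifted partitions

**Lemma 1.** *For each integer $a\ge1$ there are $D+1$ partitions of $\Lambda$ into cubes of side $\ell=2a(D+1)$, truncated at the boundary, such that every ball $v^{+a}$ lies in one cube of some partition.*

*Proof.* For $i=0,\dots,D$, cut each axis at the points $\frac12+2ai+\ell\mathbb Z$. Together these cuts form $\frac12+2a\mathbb Z$. Each of the $D$ intervals $[v_k-a,v_k+a]$ contains exactly one cut, so some partition cuts none of them. ∎

### 2. Locality of time evolution

Consider a piecewise continuous time-dependent Hamiltonian on $\Lambda$ with one term per site. Suppose each term has radius and norm at most $\mu\ge2$. For time $t$ and accuracy $\zeta\le1/2$, there is a distance $w=(1+t)\mu^{O(1)}\log[n(1+t)/\zeta]$ with two properties.

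- **(L1)** For $O$ supported on $Z$, deleting the terms not contained in $Z^{+w}$ changes its Heisenberg evolution by at most $\zeta\|O\|$. This is the Lieb–Robinson bound [10].
- **(L2)** The evolution operator is within $\zeta$, in norm, of a circuit of range $w$. This is the block decomposition of Ref. [11], after grouping sites and rescaling time.

The constants do not depend on the local dimension.

### 3. Undoing the adiabatic circuit

Take a run along the exchange path with range $R\le m-2$ and error at most $\epsilon$. Stop it when $s$ first equals $R+1$. Put

$$W(u)=C(s(u))^\dagger\,U(\boldsymbol\theta(u)),\qquad\Psi=\phi^{\otimes m}\otimes|0\rangle .$$

Call the physical part of layer 1 the *first copy*, and call all other registers the *rest*. Let $P^\perp=1-|\phi\rangle\langle\phi|$ act on the first copy. An operator is supported *over* $Z$ if it is supported on $Z\times\{1,\dots,m\}$.

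- **(W1)** $W$ is continuous and starts at the identity. Conjugation by $W$ or $W^\dagger$ maps operators over $Z$ to operators over $Z^{+R}$. This holds because $C(s)$ acts within columns.
- **(W2)** $\|P^\perp W\Psi\|\le\epsilon$ throughout the run. This holds because $C(s)^\dagger$ maps the ground state to $\psi$.
- **(W3)** At the end, if $O$ acts on the first copy, then $W^\dagger OW$ acts only on the rest. Indeed, $C(R+1)$ moves $O$ to layer $R+2$, which is out of range of layer 1.

## Appendix B: Lower bound on the range for solvable states

A *sector* on $Z$ with buffer $w$ is a pair $(F,\eta)$ with the following properties:

- $F$ is a projector supported on $Z$, commutes with every $h_v$, and annihilates $\phi$;
- $\eta$ is a nonzero vector that is clean on $Z^{+w}$ and satisfies $F\eta=\eta$.

Thus $F$ detects excitations from a distance, as a Wilson loop detects an anyon. We show that a sector obstructs every accurate run, and that a state without sectors has a short-range preparation.

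### 1. Sectors obstruct runs

The next lemma is a rigidity statement in the spirit of the Eastin–Knill theorem [12]. It controls the spectrum of a compressed projector at each time, so errors do not accumulate along the run.

**Lemma 2.** *Let $\phi$ be solvable, $R\le m-2$ and $3R+3\le L/4$. Suppose there is a sector on $Z$ with buffer $w=4R+5$, and that $Z^{+(R+1)}$ is a union of $N$ sets of diameter at most $R$. Then every run of range $R$ along the exchange path has error $\epsilon\ge1/(4\sqrt N)$.*

*Proof.* Let $\mathcal M$ be the space of vectors $\eta\otimes\phi^{\otimes(m-1)}\otimes|0\rangle$ with $\eta$ clean on $Z^{+w}$, and let $\Pi_{\mathcal M}$ be its projector. Let $F$ act on the first copy, and put

$$F_u=W(u)^\dagger FW(u),\qquad f(u)=\|\Pi_{\mathcal M}F_u\Pi_{\mathcal M}\|.$$

The function $f$ is continuous, and the sector gives $f(0)=1$. At the end, $F_u$ acts only on the rest by (W3). Its expectation in every unit vector of $\mathcal M$ then equals its expectation in $\Psi$. Since $F\le P^\perp$, (W2) gives $f\le\epsilon^2$ there.

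We claim that at all times

$$f-f^2\le4N\epsilon^2. \tag{B1}$$

This proves the lemma, since either $\epsilon^2>1/2$ or $f$ passes through $1/2$.

*Reduction to local constraints.* Fix $u$. Let $\Psi'\in\mathcal M$ be a unit eigenvector of $\Pi_{\mathcal M}F_u\Pi_{\mathcal M}$ with eigenvalue $f$. Since $F_u$ is a projector,

$$\|(1-\Pi_{\mathcal M})F_u\Psi'\|^2=f-f^2 .$$

By uniqueness of $\phi$, the projector $\Pi_{\mathcal M}$ is a product of commuting local projectors. These are $1-h_v$ on the first copy for $v\in Z^{+w}$, all the $1-h_v$ on the other copies, and $|0\rangle\langle0|$ on each ancilla.

The factors centered outside $Z^{+(R+1)}$ commute with $F_u$, so they fix $F_u\Psi'$. Sort the other factors into $N$ groups according to the given sets. Choose a site $v_i$ in the $i$-th set, and let $E_i$ be one minus the product of the $i$-th group. Then $E_i$ is a projector supported over $v_i^{+(R+1)}$, it annihilates $\Psi'$, and

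$$f-f^2\le\sum_{i=1}^N\|E_iF_u\Psi'\|^2. \tag{B2}$$

*The output is nearly clean.* Fix $i$, and put $\xi=W\Psi'$ and $O=WE_iW^\dagger$. The projector $O$ is supported over the ball $X=v_i^{+(2R+1)}$, and $O\xi=0$. Let $\Pi=\prod_{v\in X^{+1}}(1-h_v)$ act on the first copy.

The operator $W^\dagger\Pi W$ is supported over $v_i^{+(3R+3)}$. The first copy of $\Psi'$ is clean on $v_i^{+(3R+4)}\subset Z^{+w}$. By local topological order, $W^\dagger\Pi W$ has the same expectation in $\Psi'$ and in $\Psi$. Since $1-\Pi\le P^\perp$, we obtain

$$\|(1-\Pi)\xi\|\le\epsilon .$$

*The sector projector preserves local constraints.* By polarization, local topological order gives $\Pi A\Pi=\langle\phi|A|\phi\rangle\,\Pi$ for every $A$ supported on $X$ in the first copy. Expanding $O$ in tensor products yields

$$\Pi O\Pi=\Pi\otimes O',$$

where $O'=\langle\phi|O|\phi\rangle\ge0$ acts on the rest. As $F$ commutes with $\Pi$,

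$$\|OF\Pi\xi\|^2=\langle\xi|F\Pi\otimes O'|\xi\rangle\le\langle\xi|\Pi\otimes O'|\xi\rangle=\|O\Pi\xi\|^2\le\epsilon^2 .$$

The last step uses $O\Pi\xi=-O(1-\Pi)\xi$. Therefore $\|E_iF_u\Psi'\|=\|OF\xi\|\le2\epsilon$. Inserting this in (B2) proves (B1). ∎

### 2. Absence of sectors gives a preparation circuit

We combine the algebraic decomposition of Bravyi and Vyalyi [13] with a covering scheme like those of Ref. [14]. Related extension maps for commuting Hamiltonians appear in Ref. [15]. Reference [16] deduces invertibility from the absence of anyons for a class of two-dimensional states.

**Lemma 3.** *Let $\phi$ be solvable, $w\ge1$, $a=1+D(w+3)$ and $\ell=2a(D+1)$. If no set of diameter at most $\ell+3$ carries a sector with buffer $w$, then $\rho\le(D+1)\ell$.*

*Proof.* *Step 1: constraints obeyed by $\phi$ are obeyed by clean states.* Let $P$ be a projector with $P\phi=0$, supported on a set $Z$ of diameter less than $\ell$. We claim that $P\eta=0$ whenever $\eta$ is clean on $Z^{+(w+2)}$.

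Put $\Pi=\prod_{v\in Z^{+1}}(1-h_v)$, and let $F$ be the support projector of $\Pi P\Pi$. It acts on $Z^{+2}$ and annihilates $\phi$. It commutes with every $h_v$, because $h_v\Pi=0$ for $v\in Z^{+1}$, while the other terms commute with both $P$ and $\Pi$.

If $P\eta\ne0$, then $\langle\eta|\Pi P\Pi|\eta\rangle>0$, so $F\eta\neq0$. The pair $(F,F\eta)$ is then a sector on $Z^{+2}$ with buffer $w$, contrary to the hypothesis.

*Step 2: filling cubes.* Fix a partition into cubes $Q$ of side $\ell$ and a set $Y$. Put $Y'=Y^{-(w+3)}$. We construct one channel per cube, such that their product maps every state clean on $Y$ to a state clean on $Y'\cup\bigcup_QQ^{-1}$.

Call $v\in Y'$ *straddling* if $v^{+1}$ is not contained in a single cube. Take the operator Schmidt decomposition of each straddling $h_v$ across $Q$ and its complement. Let $\mathcal A_Q$ be the unital $*$-algebra generated by the factors on $Q$. It is supported on $Z=Q\cap(Y')^{+1}$, and $Z^{+(w+2)}\subset Y$.

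Decompose the Hilbert space of $Q$ as $\bigoplus_\alpha\mathcal H_\alpha\otimes\mathcal H'_\alpha$, so that $\mathcal A_Q$ consists of all block-diagonal operators acting on the first factors.

A term supported inside $Q$ commutes with every straddling term, and hence with its Schmidt factors. Consequently

$$\prod_{v\in Q^{-1}}(1-h_v)=\bigoplus_\alpha1\otimes\Pi_\alpha$$

for some projectors $\Pi_\alpha$. Let $P\in\mathcal A_Q$ project onto the blocks with $\Pi_\alpha=0$. Then $P\phi=0$. By Step 1, a state clean on $Y$ has no weight on these blocks.

The channel on $Q$ measures $\alpha$ and replaces the factor $\mathcal H'_\alpha$ by a fixed state in the image of $\Pi_\alpha$. It does nothing further if $\Pi_\alpha=0$. On our inputs, its output is clean on $Q^{-1}$. Its Kraus operators commute with $\mathcal A_Q$, so all straddling terms remain satisfied. Every other $v\in Y'$ belongs to some $Q^{-1}$.

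*Step 3: covering the lattice.* Start from a product state and $Y=\emptyset$. Apply Step 2 to each of the $D+1$ partitions of Lemma 1.

For each $v$, some round makes $v^{+(a-1)}$ clean. Each later round reduces this radius by at most $w+3$, so $v$ is still clean at the end. The final state is clean everywhere and therefore equals $\phi$.

Dilate each channel to a unitary on its cube, with fresh ancillas. The resulting circuit has range at most $(D+1)\ell$. Since $\phi$ is pure, its output is $\phi\otimes\phi'$ for some $\phi'$. ∎

### 3. Proof of Theorem 1

Suppose $1\le R<\min\{m-1,\rho/c_D\}$. Then $L>c_DR\ge104R$, so $3R+3\le L/4$.

Take $w=4R+5$ in Lemma 3. Then $a\le13DR$ and $\ell\le26D(D+1)R$, so

$$(D+1)\ell\le c_DR<\rho .$$

Hence there is a sector with buffer $w$ on a set $Z$ of diameter at most $\ell+3$. The set $Z^{+(R+1)}$ lies in a cube with $\ell+2R+6\le c_D(R+1)$ sites per side. It is therefore a union of at most $c_D^D$ sets of diameter at most $R$. Lemma 2 gives $\epsilon\ge\epsilon_0$, which proves part 1.

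For part 2, the circuit $C(s)$ gives an exact run of range $m-1$. Theorem 2 with $R_0=2$ and $\delta=0$ gives one of range $6\rho+6$. ∎

Combining Lemma 2 with this last run, for large $m$, shows that any sector with buffer $w\le L$ forces $1+\rho=\Omega(w)$. In the toric code, put one anyon at the center, its partner at a corner, and a Wilson loop midway between the center and the boundary. This is a sector with buffer $\Omega(L)$, so $\rho=\Theta(L)$.

## Appendix C: Construction of continuous trajectories

We prove Theorem 2. The first step uses the known fact that the swap of two copies of an invertible state can be deformed to the identity while fixing the state (compare Ref. [17]).

### 1. A swap that preserves the initial state

Let $V$ apply the circuit of Definition 3 in every layer. It has range $\rho_\delta$, and $\|V|0\rangle-\psi\otimes\psi'\|\le m\delta$.

For a register $A$ holding $\psi$, add ancilla registers $A_1$ and $J_A$, and put

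$$\mathcal D_A=V^\dagger_{AJ_A}V_{A_1J_A}.$$

Up to error $2m\delta$, this circuit maps $\psi_A\otimes|0\rangle$ to $|0\rangle_{AJ_A}\otimes\psi_{A_1}$. Define $\mathcal D_B$ in the same way for a second register $B$, and put $\mathcal D=\mathcal D_A\mathcal D_B$.

Let $S(\tau)$ be the sitewise partial swap of $AJ_A$ with $BJ_B$. It fixes the all-zero state of these registers. The circuit $\Sigma(\tau)=\mathcal D^\dagger S(\tau)\mathcal D$ has three properties:

- $\Sigma(0)=1$.
- $\Sigma(\tau)$ fixes $\psi_A\otimes\psi_B\otimes|0\rangle$ up to error $8m\delta$, for all $\tau$.
- $\Sigma(1)$ is exactly $\mathrm{SWAP}_{AB}$ times a unitary on the other registers, because $S(1)$ commutes with $V_{AJ_A}V_{BJ_B}$.

### 2. The ansatz and its run

Let $A$ be the physical register, and let $V_B$ be a further copy of $V$ that prepares $B$. Define

$$U(\boldsymbol\theta_1,\boldsymbol\theta_2,\boldsymbol\theta_3,\tau)=V_B^\dagger\;\mathcal U_A(\boldsymbol\theta_1)\,\Sigma(\tau)\,\mathcal U_B(\boldsymbol\theta_2)^\dagger\,\mathcal U_B(\boldsymbol\theta_3)\,V_B .$$

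This is the identity at zero parameters, and has range at most $3R_0+6\rho_\delta$. The final $V_B^\dagger$ acts only on discarded registers. At a cost $m\delta$ in error, we may assume that $B$ is prepared exactly in $\psi$.

If $\delta>0$, uniform continuity of $g$ lets us take $\boldsymbol\theta^*$ piecewise constant, with error at most $2\delta$. If $\boldsymbol\theta^*$ is already piecewise continuous, we keep it. On each piece, the run uses $(\boldsymbol\theta^*(x),0,0,0)$.

At a jump from $\boldsymbol\alpha$ to $\boldsymbol\beta$, including a possible initial jump from $\boldsymbol0$, hold $x$ fixed and follow five straight segments:

$$(\boldsymbol\alpha,0,0,0)\to(\boldsymbol\alpha,\boldsymbol\alpha,\boldsymbol\beta,0)\to(\boldsymbol\alpha,\boldsymbol\alpha,\boldsymbol\beta,1)\to(\boldsymbol\beta,\boldsymbol\beta,\boldsymbol\beta,1)\to(\boldsymbol\beta,0,0,1)\to(\boldsymbol\beta,0,0,0).$$

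Both $\mathcal U(\boldsymbol\alpha)\psi$ and $\mathcal U(\boldsymbol\beta)\psi$ are within $2\delta$ of $g(x)$. We check the output on each segment.

- On the first segment, it is $\mathcal U(\boldsymbol\alpha)\psi$.
- On the second, $B$ enters $\Sigma$ within $4\delta$ of $\psi$. The output stays within $4\delta+8m\delta$ of $\mathcal U(\boldsymbol\alpha)\psi$.
- On the third and fourth, it is $\mathcal U(\boldsymbol\theta_1)\mathcal U(\boldsymbol\theta_2)^\dagger\mathcal U(\boldsymbol\theta_3)\psi=\mathcal U(\boldsymbol\beta)\psi$.
- On the fifth, it stays within $8m\delta$ of $\mathcal U(\boldsymbol\beta)\psi$.

The total error is at most $(6+9m)\delta\le15m\delta$. Taking angles modulo $2\pi$, each segment has length $O(1)$. ∎

## Appendix D: Preparation circuits for general gapped states

We prove Theorem 3 by using the run to glue independently prepared patches of $\phi$. We may assume $T\le L$, since $\rho<L$.

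Regard each column as one site. Call an operator *local* if its radius and norm are at most $\lambda^{O(1)}$. Write $\approx$ for a difference of at most $(n\lambda)^{O(1)}\sqrt\epsilon$ in norm. All exponents depend only on $D$ and $\Delta$.

### 1. Splitting a generator

The following is a finite-size form of a construction of Kitaev and of Kapustin and Sopenko [18].

**Lemma 4.** *Let $H=\sum_vH_v$ and $A=\sum_vA_v$ have local Hermitian terms. Suppose $H$ has a unique ground state $\Omega$ with gap at least $\Delta$, and $A\Omega\approx0$. Then there are local Hermitian $k_v$ with $\sum_vk_v\approx A$ and $k_v\Omega\approx0$. They depend continuously on the terms of $H$ and $A$.*

*Proof.* Subtract from each $H_v$ and $A_v$ its expectation in $\Omega$. This changes $A$ by a scalar that is $\approx0$, and gives $H\Omega=0$.

Let $p(t)$ be the centered Gaussian density with variance $2\ln(1/\epsilon)/\Delta^2$. With $O(t)=e^{iHt}Oe^{-iHt}$, define

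$$\mathcal F(O)=\int p(t)\,O(t)\,dt,\qquad\mathcal I(O)=\int p(t)\int_0^tO(t')\,dt'\,dt .$$

We have $i[H,\mathcal I(O)]=\mathcal F(O)-O$ and $H=\sum_v\mathcal F(H_v)$. Therefore

$$A=\sum_v\Big(\mathcal F(A_v)-i\big[\mathcal F(H_v),\mathcal I(A)\big]\Big).$$

If $O$ has zero expectation in $\Omega$, the gap gives $\|\mathcal F(O)\Omega\|\le\epsilon\|O\|$. Also $\mathcal I(A)\Omega\approx0$, because $A\Omega\approx0$. Each summand therefore approximately annihilates $\Omega$.

Times $|t|>2\ln(1/\epsilon)/\Delta$ contribute $\approx0$ to the integrals. By (L1), we may replace each $\mathcal F(A_v)$, $\mathcal F(H_v)$ and $\mathcal I(A_v)$ by a local truncation. Only $\lambda^{O(1)}$ terms of $\mathcal I(A)$ then contribute to each commutator. The truncated summands are the required $k_v$. ∎

### 2. Restricting the run to a region

Delete from $W$ all gates outside the backward light cone of layer 1. This does not change $W^\dagger OW$ for $O$ on the first copy. The remaining circuit acts on at most $2R+2$ layers, to which we restrict $\Psi$. At the start of the run, it acts only on the rest. Including the partial swaps, it has $M\le n\lambda^{O(1)}$ angles, which travel a length at most $2T$.

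Replace the curve of angles by a polygon. Each vertex is the first later point of the run at $\ell_\infty$ distance $\tau=\sqrt\epsilon$ from the previous vertex. Traverse the polygon at unit speed, giving circuits $W_t$ for $0\le t\le T'\le2T$. The last vertex is within $\tau$ of the endpoint, so $W_{T'}\approx W_{\rm end}$.

Put $\Psi_t=W_t\Psi$. On each segment, $\|\dot\Psi_t\|\le M$ and $\|\ddot\Psi_t\|\le M^2$. By (W2) at the vertices,

$$\|P^\perp\Psi_t\|\le\epsilon+M\tau\approx0,\qquad\|P^\perp\dot\Psi_t\|\le2\epsilon/\tau+M^2\tau\approx0 .$$

The generator $G_t=i\dot W_tW_t^\dagger$ is a sum of local terms. So is its partial expectation $G'_t=\langle\phi|G_t|\phi\rangle$, which acts only on the rest. With $P=1-P^\perp$, the last two bounds give

$$G'_t\Psi_t\approx PG_tP\Psi_t\approx PG_t\Psi_t\approx G_t\Psi_t .$$

The state $\Psi_t$ is the unique ground state of a Hamiltonian with local terms and gap at least $\Delta$. To obtain it, sum $K$ over the copies, add $1-|0\rangle\langle0|$ on the ancilla register of each site, and conjugate by $W_t$. Lemma 4 now gives local $k_v(t)$ with

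$$\sum_vk_v(t)\approx G_t-G'_t,\qquad k_v(t)\Psi_t\approx0 .$$

For $X\subset\Lambda$, let $W^X$ be $W_0$ followed by the evolution over $[0,T']$ under $G'_t+\sum_{v\in X}k_v(t)$. It has three properties, the first two by Duhamel's formula:

- **(a)** $W^X\Psi\approx\Psi_{T'}$ for every $X$;
- **(b)** $W^\Lambda\approx W_{\rm end}$;
- **(c)** $W^\emptyset$ acts only on the rest.

By (L1) and (L2), there is also a distance $w=(1+T)\lambda^{O(1)}\ge R$ such that:

- **(d)** for $O$ of norm one supported over $Z$, the operator $W^{X\dagger}OW^X$ is $\approx$ an operator over $Z^{+w}$ that depends on $X$ only through $X\cap Z^{+w}$;
- **(e)** $W^X$ is $\approx$ a circuit of range $w$.

### 3. Gluing patches

Put $b_i=1+(D-i)w$ for $i=-1,\dots,D$, and $b=b_{-1}$. Take the partitions of Lemma 1 with $a=3b$. Start with the first copy in a product state. In round $i=0,\dots,D$, do the following.

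1. Prepare each of the other copies afresh and independently in $\bigotimes_Q\phi_Q$. Here $\phi_Q$ is the marginal of $\phi$ on a cube of partition $i$. Take fresh ancillas in $|0\rangle$.
2. Apply $W^{X}$, where $X$ is the set of $v$ such that $v^{+2b}$ lies in one cube of partition $i$.
3. Keep only the first copy.

Call $v$ *covered* once $v^{+3b}$ lies in a cube of a partition used so far. We claim that after round $i$, the marginal on $v^{+b_i}$ is $\approx$ that of $\phi$ for every covered $v$.

We argue by induction. Let $O$ have norm one and act on $v^{+b_i}$ in the first copy. By (d), only the input and the set $X$ within $v^{+b_{i-1}}\subset v^{+b}$ matter. There are three cases.

- *The ball $v^{+3b}$ lies in a cube of partition $i$.* Then $v^{+b}\subset X$, so by (b) we may replace $W^X$ by $W_{\rm end}$. By (W3), only the rest of the input matters, and over $v^{+b}$ it agrees with $\Psi$. By (W2), the expectation of $O$ is $\approx\langle\phi|O|\phi\rangle$.
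- *The site $v$ was covered earlier, and $v^{+b}$ misses $X$.* By (c), the expectation of $O$ is approximately unchanged.
- *The site $v$ was covered earlier, and $v^{+b}$ meets $X$.* Then $v^{+b}$ lies in one cube. By induction, the whole input over $v^{+b_{i-1}}$ approximately agrees with $\Psi$. Property (a) gives the claim.

After round $D$, every site is covered and $b_D=1$. The output therefore has energy $\approx0$ under $K$. By the gap, its infidelity with $\phi$ is $\approx0$.

Finally, replace each $W^X$ by the circuit in (e), and dilate the preparations of the cubes. The other layers become ancillas on $\Lambda$. The resulting circuit $V$ has range $O(w)$. For a suitable $\phi'$, the distance $\|V|0\rangle-\phi\otimes\phi'\|$ is at most the square root of twice the infidelity. This is $(n\lambda)^{O(1)}\epsilon^{1/4}$, as required. ∎

## Appendix E: Reduction to a linear path

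We prove Proposition 1. Add a clock qubit at each site $(v,j)$ with $j<m$. In this appendix, $X$ and $Z$ denote its Pauli operators.

Let $P_\pm=(1\pm\mathrm{SWAP})/2$ act on $(v,j)$ and $(v,j+1)$. Define the Hermiticity-preserving map

$$\mathcal T_{v,j}(O)=(P_+OP_++P_-OP_-)\otimes1+P_-OP_+\otimes(Z+iX)+P_+OP_-\otimes(Z-iX).$$

It leaves operators that act trivially on the pair unchanged. In a clock state with $\langle Z\rangle=\cos\omega$ and $\langle X\rangle=\sin\omega$, its partial expectation is $e^{i\omega P_-}Oe^{-i\omega P_-}$.

Let $\mathcal T_j$ be the composition of these maps over $v$, and put

$$J=K_{\rm tot}+\sum_j\big(\mathcal T_j(K_{\rm tot})-K_{\rm tot}\big).$$

This is a sum of $O(mn)$ bounded finite-range terms. With $x_j=j-\frac12$, $b\ge2$ and $\kappa\ge1$, set

$$H(x)=J+\kappa\sum_{v,j}\big[b(x-x_j)Z_{v,j}-X_{v,j}\big].$$

The second term has gap at least $2\kappa$. Its ground state $\chi(x)$ is the product state with angles $\omega_j=\frac\pi2+\arctan[b(x-x_j)]$. Let $E_\chi$ be its energy and $\Pi_\chi$ its projector.

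For $x\in[j-1,j]$, define

$$s(x)=x_j+\frac{\arctan[b(x-x_j)]}{2\arctan(b/2)}.$$

Then $\omega_j$ is within $2/b$ of $\pi(s-j+1)$. Every other angle is within $2/b$ of $0$ or $\pi$, where the corresponding swap commutes with $K_{\rm tot}$. Hence $J_{\rm eff}=\langle\chi|J|\chi\rangle$ satisfies

$$\|J_{\rm eff}-K(s(x))\|=O(mn/b).$$

Put $\mu=\Delta\delta^2/2$, and choose $b$ so that this difference is at most $\mu/4$.

The operator $J-J_{\rm eff}$ has norm at most $\beta=O(mn)$, and $\Pi_\chi(J-J_{\rm eff})\Pi_\chi=0$. In a unit vector $\xi$ with $y=\|(1-\Pi_\chi)\xi\|$, its expectation is therefore at least

$$-2\beta y\ge-\kappa y^2-\beta^2/\kappa .$$

Choosing $\kappa\ge4\beta^2/\mu$ gives

$$H(x)-E_\chi\ \ge\ K(s(x))+(1-\Pi_\chi)-\mu/2 .$$

The operator $K(s(x))+1-\Pi_\chi$ has gap at least $\Delta$. Its unique zero-energy state is the ground state of $K(s(x))$ tensored with $\chi(x)$. In that state, $H(x)-E_\chi$ has expectation at most $\mu/4$.

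By the min–max principle, the gap of $H(x)$ is at least $\Delta-3\mu/4\ge\Delta/2$. In the ground state of $H(x)$, the expectation of $K(s(x))+1-\Pi_\chi$ is at most $3\mu/4$. Its infidelity with the stated tensor product is thus at most $\mu/\Delta\le\delta^2$. ∎
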